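# Verifying the Leitmann-Stalford Conditions for Non-Concave Hamiltonians: An Action Criterion with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of this note is an explicit criterion for the integral Leitmann-Stalford condition in discounted infinite-horizon control problems. The Hamiltonian is assumed to fall off quadratically in the control around the extremal, and the dynamics to be Lipschitz in the control. The non-concavity in the state, the state-control coupling and the dissipation are described by continuous time-independent moduli, and the dissipation may be negative. The criterion compares a potential with its action integral. When it fails, the same quantities bound the loss of optimality of an extremal satisfying the transversality condition. For smooth moduli we characterize the largest loss over all problems with the given moduli, and enclose it between two expressions that differ only in one constant, $1$ versus $\pi$. Both constants are best possible. The results extend a theorem of Feichtinger, Novak and Veliov and are applied to their Stackelberg game.

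**Keywords:** optimal control, sufficient optimality conditions, non-concave Hamiltonian, action integral, Stackelberg equilibrium

## 1 Introduction

A solution of the conditions of Pontryagin's maximum principle need not be optimal. The classical tests for optimality are those of Mangasarian [1] and Arrow [2], and both rest on concavity of the Hamiltonian. The direct conditions of Leitmann and Stalford [3] (see also [4]) do not mention concavity. However, they involve all admissible trajectories, so a separate tool is needed to verify them.

Feichtinger, Novak and Veliov [5] provided such a tool. Suppose that the Hamiltonian $H$ has quadratic growth constant $\alpha$ in the control and non-concavity constant $\beta$ in the state, and that $H_x$ does not depend on the control. Suppose also that the dynamics is $L$-Lipschitz in the control and dissipative with rate $\delta>0$. Their Theorem 2 states that the first Leitmann-Stalford condition, in integral form, holds if $\beta L^2\le 2r\alpha\delta$, where $r$ is the discount rate.

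Other non-concave tests use verification functions in the sense of Krotov [6]. Quadratic ones lead to the Riccati-type conditions of Zeidan [7] and Sorger [8]. For scalar linear-quadratic problems the classical theory [9] gives the threshold $\beta L^2\le\alpha(\delta+r/2)^2$. A smallness condition of a similar nature was obtained for elliptic control problems in [10]. Tests based on quadratic bounds take no account of where the non-concavity is located, or of what it costs to get there.

In the present paper the constants $\beta$ and $\delta$ are replaced with arbitrary continuous functions of the distance from the extremal. We allow $H_x$ to depend on the control and do not require dissipativity. Our main result replaces the inequality of [5] with an inequality for an action integral, which contains the constant $\pi$. For the data of [5] it becomes the linear-quadratic threshold above, and it also covers problems for which the Riccati test fails. For smooth moduli, the same inequality with $1$ in place of $\pi$ is necessary for the conclusion to hold in all problems with these moduli. Necessity and sharpness are always meant in this worst-case sense, not for an individual problem.

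The proof leads to functionals of the type $\int e^{-rt}(k\dot y^2-F(y))\,\mathrm{d}t$. These also occur in the theory of reaction-diffusion fronts, with $r$ as the speed, where they are estimated through quadratic majorants of $F$ [11, 12]. For increasing $F$, a min-max formula and integral estimates for the minimal speed are given in [13, 14]. To our knowledge the estimate by the action integral, which needs no monotonicity, is new.

Section 2 recalls the Leitmann-Stalford conditions. The main result is proved in Section 3 and its sharpness in Section 4. Section 5 returns to the game studied in [5].

## 2 The Leitmann-Stalford sufficient conditions

We study the problem

$$\max\ J(u)=\int_0^\infty e^{-rt}g_0(t,x(t),u(t))\,\mathrm{d}t, \tag{1}$$

$$\dot x(t)=g(t,x(t),u(t)),\qquad x(0)=x^0,\qquad u(t)\in U, \tag{2}$$

where $r>0$, $x\in\mathbf R^n$ and $U\subset\mathbf R^m$. The functions $g_0$ and $g$ are measurable in $t$, continuous in $(x,u)$ and differentiable in $x$. The admissible controls form a set $\mathcal U$ of measurable functions for which (2) has a unique solution $x[u]$ on $[0,\infty)$ and the integral in (1) converges. The same integral over $[0,T]$ is denoted by $J_T(u)$.

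The Hamiltonian is $H=g_0+\langle\lambda,g\rangle$, and the argument $t$ is usually omitted. Given $u^*,u\in\mathcal U$ with trajectories $x^*,x$, and a locally absolutely continuous $\lambda$, put[^1]

$$E(t)=H(x^*,u^*,\lambda)-H(x,u,\lambda)+\langle\dot\lambda-r\lambda,\,x^*-x\rangle .$$

Differentiating $e^{-rt}\langle\lambda,x^*-x\rangle$ gives

$$J_T(u^*)-J_T(u)=\int_0^Te^{-rt}E(t)\,\mathrm{d}t-e^{-rT}\langle\lambda(T),x^*(T)-x(T)\rangle. \tag{3}$$

This identity yields the theorem of [3] in the integral form of [5], which we state with a tolerance.

**Theorem 1** *(Leitmann-Stalford.) Let $\varepsilon\ge0$, and suppose that for every $u\in\mathcal U$*

(i) $\displaystyle\liminf_{T\to\infty}\int_0^Te^{-rt}E(t)\,\mathrm{d}t\ge-\varepsilon$,

(ii) $\displaystyle\liminf_{T\to\infty}e^{-rT}\langle\lambda(T),x^*(T)-x(T)\rangle\le0$.

*Then $J(u)\le J(u^*)+\varepsilon$ for every $u\in\mathcal U$.*

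[^1]: In the preprint of [5] the last term is printed with the opposite sign. The sign used here is the one required by (3), and it agrees with hypothesis (5) of that paper.

## 3 Verifying the first Leitmann-Stalford condition by an action integral

Let $Y$ be either $[0,\infty)$ or $[0,R]$ with $R>0$. The *data* consist of $r$, $Y$, numbers $\alpha,L>0$, and continuous functions $b,\eta,\mu:Y\to\mathbf R$ that vanish at $0$, with $\eta\ge0$. We write $z_\pm=\max\{\pm z,0\}$ and define

$$k=\frac{\alpha}{L^2},\qquad \nu(y)=\mu(y)-\frac{L\eta(y)}{2\alpha},\qquad D(y)=2k\int_0^y\nu(s)\,\mathrm{d}s,$$

$$F=b+\frac{\eta^2}{4\alpha}-k\nu^2-rD,\qquad G=F+k\nu_-^2 .$$

Thus $G=F$ wherever the net dissipation $\nu$ is non-negative. Finally, for $\theta>0$ let

$$A(y)=2\sqrt k\int_0^y\sqrt{(G(y)-F(s))_+}\,\mathrm{d}s,\qquad \varepsilon_\theta=\sup_{y\in Y}\Big[\frac{G(y)}{r}-\frac{A(y)}{\theta}\Big]\in[0,\infty].$$

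**Theorem 2** *Let $u^*\in\mathcal U$ and $x^*=x[u^*]$, and let $\lambda$ be a locally absolutely continuous solution of*

$$\dot\lambda=r\lambda-H_x(x^*,u^*,\lambda). \tag{4}$$

*Let $X(t)$ contain the states $x[u](t)$, $u\in\mathcal U$. Assume that for almost every $t$, every $x\in X(t)$ and every $u\in U$, the numbers $y=|x-x^*(t)|$ and $w=|u-u^*(t)|$ satisfy $y\in Y$ and*

$$H(x^*,u^*,\lambda)-H(x^*,u,\lambda)\ge\alpha w^2, \tag{5}$$

$$H(x^*,u,\lambda)-H(x,u,\lambda)-\langle H_x(x^*,u^*,\lambda),x^*-x\rangle\ge-b(y)-\eta(y)w, \tag{6}$$

$$\langle g(x^*,u)-g(x,u),x^*-x\rangle\le-\mu(y)y,\qquad |g(x^*,u)-g(x^*,u^*)|\le Lw. \tag{7}$$

*Then for every $u\in\mathcal U$ and $T\ge0$*

$$\int_0^Te^{-rt}E(t)\,\mathrm{d}t\ge-\varepsilon_\pi . \tag{8}$$

*In particular, condition (i) of Theorem 1 holds with $\varepsilon=0$ if*

$$\pi\,G(y)\le r\,A(y)\qquad\text{for all }y\in Y. \tag{9}$$

Some comments on the hypotheses precede the proof. Condition (5) is the strengthened maximum condition of [5]. Condition (6) holds with quadratic $b$ and linear $\eta$ if $H_x$ is Lipschitz in $(x,u)$, uniformly in $t$. No sign is imposed on $b$ or $\mu$. In (9), $G(y)/r$ measures the net gain from staying at distance $y$ from the extremal. The cost of getting there is measured by $A(y)$, the action of a particle with energy $G(y)$ in the potential $F$.

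Apart from the trivial cases $\alpha=0$ and $L=0$, the setting of [5] is $b=\beta y^2$, $\eta=0$ and $\mu=\delta y$ with $\delta>0$. Then $F=G=fy^2$ with $f=\beta-k\delta(r+\delta)$, and $A=\frac\pi2\sqrt{kf}\,y^2$ if $f>0$. Hence (9) says that $f\le kr^2/4$, that is,

$$\beta L^2\le\alpha(\delta+r/2)^2=2r\alpha\delta+\alpha(\delta-r/2)^2. \tag{10}$$

So Theorem 2 contains the theorem of [5].

Condition (9) also reaches beyond quadratic verification functions. Take $\dot x=u-\delta x$ with $\delta\ge0$, $x^0=0$, $U=\mathbf R$, and

$$g_0=\delta(r+\delta)x^2+F(|x|)-u^2,\qquad u^*=x^*=\lambda=0 .$$

Given $N>r^2$, choose a smooth $F$ that vanishes near $0$ and satisfies

$$F\le0\ \text{ on }[0,1],\qquad \max F=F(2)=N,\qquad 2r\int_0^1\sqrt{-F(s)}\,\mathrm{d}s\ge\pi N .$$

Then (9) holds, so $u^*$ is optimal. On the other hand, the Hamilton-Jacobi inequality for a verification function $p(t)x^2$, evaluated at $x=2$, reads

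$$\dot p+(p-\delta-r/2)^2+(N-r^2)/4\le0 .$$

This Riccati inequality has no solution on $[0,\infty)$.

We now turn to the proof. Put

$$\ell(y,w)=\alpha w^2-\eta(y)w-b(y),\qquad \phi(y,w)=Lw-\mu(y).$$

For $p\ge0$, completing the square gives

$$h(y,p):=\max_{w\ge0}\,[p\,\phi(y,w)-\ell(y,w)]=\frac{(p-2k\nu(y))^2}{4k}+F(y)+rD(y), \tag{11}$$

and therefore

$$\min_{p\ge0}h(y,p)=h(y,2k\nu_+(y))=G(y)+rD(y). \tag{12}$$

We call $V:Y\to[0,\infty)$ a *certificate* if it is non-decreasing, locally Lipschitz, and

$$h(y,V'(y))\le rV(y)\qquad\text{for almost every }y\in Y. \tag{13}$$

The first lemma is a radial version of Krotov's verification argument.

**Lemma 1** *Under the assumptions of Theorem 2, for every certificate $V$, every $u\in\mathcal U$ and every $T\ge0$,*

$$\int_0^Te^{-rt}E(t)\,\mathrm{d}t\ge e^{-rT}V(|x(T)-x^*(T)|)-V(0).$$

**Proof.** Let $y(t)=|x(t)-x^*(t)|$ and $w(t)=|u(t)-u^*(t)|$. Adding (5) and (6) and using (4), we get $E\ge\ell(y,w)$. By (7),

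$$y\dot y=\langle g(x^*,u^*)-g(x,u),x^*-x\rangle\le y\,\phi(y,w).$$

Almost everywhere on the set $\{y=0\}$ we have $\dot y=0\le\phi(0,w)$. Hence $\dot y\le\phi(y,w)$ almost everywhere. We claim that

$$\frac{\mathrm{d}}{\mathrm{d}t}V(y)\le rV(y)+\ell(y,w)\qquad\text{for almost every }t. \tag{14}$$

Let $\mathcal N$ be the null set consisting of the endpoints of $Y$ and the points where $V'$ does not exist or the inequality in (13) fails. If $y(t)\notin\mathcal N$, then (14) follows from $V'\ge0$, (11) and (13).

An absolutely continuous function has zero derivative almost everywhere on the preimage of a null set [15]. So for almost every $t$ with $y(t)\in\mathcal N$ we have $\dot y(t)=0$. For such $t$ the left side of (14) vanishes and $\phi(y,w)\ge0$. Choose $y_j\to y(t)$ outside $\mathcal N$ such that $V'(y_j)$ converges to some $p\ge0$. Then

$$rV(y)\ge h(y,p)\ge p\,\phi(y,w)-\ell(y,w)\ge-\ell(y,w),$$

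which proves (14). It remains to multiply by $e^{-rt}$, use $\ell\le E$, and integrate. Q.E.D.

**Remark.** If a certificate satisfies $V(y)\ge ay^2$ with $a>0$, then (3) and Lemma 1 give

$$J_T(u^*)-J_T(u)\ge-V(0)-\frac{e^{-rT}|\lambda(T)|^2}{4a}.$$

In this case (ii) can be replaced with the condition $e^{-rt}|\lambda(t)|^2\to0$, which involves the extremal only.

The main step is the construction of a certificate. The idea is to average an *undiscounted* action function over all travel times up to $\pi/r$.

**Lemma 2** *If $\varepsilon_\pi<\infty$, there is a certificate with $V(0)=\varepsilon_\pi$.*

**Proof.** *Step 1: the undiscounted action.* Put $\tau=\pi/r$, $z_0=r\varepsilon_\pi$ and

$$M(y)=\max\Big\{z_0,\ \max_{0\le s\le y}G(s)\Big\}.$$

The function $M$ is continuous and non-decreasing, and $M(0)=z_0$. Since $F\le G$, we may define

$$B(y,z)=2\sqrt k\int_0^y\sqrt{z-F(s)}\,\mathrm{d}s\qquad\text{for }z\ge M(y).$$

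We have

$$B(y,M(y))\ge\tau\,(M(y)-z_0). \tag{15}$$

This is clear if $M(y)=z_0$. Otherwise $M(y)=G(y_1)$ for some $y_1\le y$, and the definition of $\varepsilon_\pi$ gives $B(y,M(y))\ge A(y_1)\ge\tau(G(y_1)-z_0)$.

For $\sigma>0$ let

$$S(\sigma,y)=\tau z_0+\max_{z\ge M(y)}\,[B(y,z)-\sigma z].$$

The bracket is strictly concave in $z$ if $y>0$, and strictly decreasing if $y=0$. Moreover, $B_z\le\sqrt k\,y/\sqrt{z-M(y)}$ for $z>M(y)$. Hence there is a unique maximizer $Z(\sigma,y)$, and

$$M(y)\le Z(\sigma,y)\le M(y)+ky^2/\sigma^2 .$$

In the variable $z-M(y)$ we are maximizing a jointly continuous function over a fixed set, and the maximizer is unique and locally bounded. Therefore $Z$ and $S$ are continuous, and $S_\sigma=-Z$ by the envelope theorem. As $\sigma\to0$ we have $Z=O(\sigma^{-2})$ and $S=O(\sigma^{-1})$, locally uniformly in $y$. From (15) and the definitions,

$$S(\tau,y)\ge0,\qquad S(\tau,0)=0,\qquad Z(\sigma,0)=z_0. \tag{16}$$

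*Step 2: averaging.* The weight $\omega(\sigma)=\frac2\tau\sin^2(r\sigma/2)$ is increasing on $[0,\tau]$ and satisfies

$$\int_0^\tau\omega\,\mathrm{d}\sigma=1,\qquad\int_0^\tau\frac{(\omega')^2}{\omega}\,\mathrm{d}\sigma=r^2. \tag{17}$$

Define

$$\Psi(y)=\frac1r\int_0^\tau\omega'(\sigma)S(\sigma,y)\,\mathrm{d}\sigma .$$

Since $\omega'=O(\sigma)$ and $\omega=O(\sigma^2)$, the function $\Psi$ is continuous, and integration by parts gives

$$r\Psi(y)=\omega(\tau)S(\tau,y)+\int_0^\tau\omega(\sigma)Z(\sigma,y)\,\mathrm{d}\sigma .$$

By (16), $\Psi(0)=\varepsilon_\pi$ and

$$r\Psi(y)\ge\int_0^\tau\omega(\sigma)Z(\sigma,y)\,\mathrm{d}\sigma\ge M(y)\ge G(y). \tag{18}$$

Let $y'<y$. Since $Z(\sigma,y)\ge M(y')$, this number is admissible in the definition of $S(\sigma,y')$. Thus

$$S(\sigma,y)-S(\sigma,y')\le2\sqrt k\int_{y'}^y\sqrt{Z(\sigma,y)-F(s)}\,\mathrm{d}s .$$

For $s\le y$, the Cauchy-Schwarz inequality together with (17) and (18) yields

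$$\frac1r\int_0^\tau\omega'\sqrt{Z(\sigma,y)-F(s)}\,\mathrm{d}\sigma\le\Big(\int_0^\tau\omega\,[Z(\sigma,y)-F(s)]\,\mathrm{d}\sigma\Big)^{1/2}\le\sqrt{r\Psi(y)-F(s)} .$$

Consequently

$$\Psi(y)-\Psi(y')\le2\sqrt k\int_{y'}^y\sqrt{r\Psi(y)-F(s)}\,\mathrm{d}s. \tag{19}$$

*Step 3: monotonicity.* Put $D^\pm(y)=2k\int_0^y\nu_\pm(s)\,\mathrm{d}s$, so that $D=D^+-D^-$, and let

$$W(y)=\max_{0\le s\le y}\,[\Psi(s)-D^-(s)],\qquad V=D^++W .$$

By (19), the difference quotients of $\Psi-D^-$ are bounded above on compact intervals. Hence $W$ is non-decreasing and locally Lipschitz, and so is $V$. Also $V(0)=\varepsilon_\pi\ge0$ and $V\ge D+\Psi$.

Let $y$ be an interior point of $Y$ where $W'$ exists. If $W'(y)=0$, then $V'(y)=2k\nu_+(y)$, and (12) and (18) give

$$h(y,V'(y))=G(y)+rD(y)\le r\Psi(y)+rD(y)\le rV(y).$$

If $W'(y)>0$, the maximum defining $W(y)$ is attained at $s=y$, so $V(y)=D(y)+\Psi(y)$. The left difference quotients of $V$ at $y$ then do not exceed those of $D+\Psi$. By (19),

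$$0\le V'(y)-2k\nu(y)\le2\sqrt k\,\sqrt{r\Psi(y)-F(y)} .$$

Now (11) gives $h(y,V'(y))\le r\Psi(y)+rD(y)=rV(y)$. Q.E.D.

**Proof of Theorem 2.** If $\varepsilon_\pi=\infty$ there is nothing to prove. Otherwise (8) follows from Lemma 1, applied to the certificate of Lemma 2. Condition (9) is equivalent to $\varepsilon_\pi=0$. Q.E.D.

## 4 Sharpness of the conditions

In this section $b,\eta,\mu$ are continuously differentiable and $b'(0)=0$. For fixed data, let $\Lambda$ be the supremum of $J(u)-J(u^*)$, taken over all problems (1)–(2), all triples $(u^*,x^*,\lambda)$ satisfying the assumptions (4)–(7) of Theorem 2 and condition (ii), and all $u\in\mathcal U$. Thus $\Lambda=0$ means that the data guarantee optimality.

**Theorem 3** *Under these assumptions,*

$$\Lambda=\min\{V(0):\ V\text{ is a certificate}\},$$

*where the minimum over the empty set is $+\infty$. Moreover,*

$$\varepsilon_1\le\Lambda\le\varepsilon_\pi. \tag{20}$$

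*The value of $\Lambda$ is unchanged if only problems with $n=m=1$ and $\lambda=0$ are considered.*

For $\lambda=0$ the limit in (i) equals $J(u^*)-J(u)$. Hence the data guarantee (i) with $\varepsilon=0$ if and only if some certificate vanishes at $0$. For this, $\pi G\le rA$ is sufficient and $G\le rA$ is necessary. The function $Q$ in the proof is an analogue of the available storage of Willems [16].

**Proof of Theorem 3.** By Lemma 1 and Theorem 1, $\Lambda\le V(0)$ for every certificate. Lemma 2 then gives $\Lambda\le\varepsilon_\pi$.

For the converse, consider the equation

$$\dot y=\phi(y,w(t))-\kappa(t)y,\qquad y(0)=y_0,$$

where $w$ and $\kappa$ are non-negative step functions with finitely many jumps. Let $Q(y_0)$ be the supremum of $-\int_0^\infty e^{-rt}\ell(y,w)\,\mathrm{d}t$ over the pairs $(w,\kappa)$ for which $y$ stays in a compact subset of $Y$.

Extend $b,\eta,\mu$ to $C^1$ functions on $\mathbf R$. For each $\kappa$ consider the scalar problem

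$$g_0=-\ell(x,u),\qquad g=\phi(x,u)-\kappa(t)x,\qquad x^0=0,\qquad U=[0,\infty).$$

Its admissible controls are the bounded ones whose trajectories stay in a compact subset of $Y$. The triple $u^*=x^*=\lambda=0$ satisfies (4), because $b'(0)=0$. It also satisfies (5)–(7) with $X(t)=Y$, as well as (ii), and $J(u^*)=0$. Therefore $Q(0)\le\Lambda$. If $Q(0)=\infty$, then $\Lambda=\infty$, no certificate exists, and we are done.

Let $Q(0)<\infty$, and fix $\rho\in Y$ with $\rho>0$. On $[0,\rho]$ we have $|\mu(y)|\le Cy$. Take $w=0$ and a constant $\kappa\to\infty$. The trajectory is then at most $y_0e^{-(\kappa-C)t}$, so its payoff tends to $0$. Hence $Q\ge0$. The same controls move the state from $y_1$ to any $y_0\in(0,y_1)$ in a time that tends to $0$. By concatenation, $Q$ is non-decreasing on $(0,\rho]$.

Next take $\kappa=0$ and a constant $w$ such that $\phi(\cdot,w)\ge1$ on $[0,\rho]$. For $0\le y_0<y_1\le\rho$, the state moves from $y_0$ to $y_1$ in time at most $y_1-y_0$. Hence

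$$Q(y_0)\ge e^{-r(y_1-y_0)}Q(y_1)-C'(y_1-y_0),$$

where $C'$ does not depend on $y_0$ and $y_1$. With $y_0=0$ this shows that $Q$ is bounded on $[0,\rho]$ and that $Q(0+)\le Q(0)$. Together with monotonicity, it then shows that $Q$ is Lipschitz on $(0,\rho]$.

Put $V(y)=Q(y)$ for $y>0$ and $V(0)=Q(0+)$. Let $y_0$ be an interior point where $V'$ exists. Using $\kappa=0$ and any constant $w\ge0$ for a short time $t$, we get

$$V(y_0)\ge-\int_0^te^{-rs}\ell(y(s),w)\,\mathrm{d}s+e^{-rt}V(y(t)).$$

Dividing the difference of the two sides by $t$ and letting $t\to0$ gives $V'(y_0)\phi(y_0,w)-\ell(y_0,w)\le rV(y_0)$. So $V$ is a certificate, and $V(0)\le Q(0)\le\Lambda\le V(0)$. This proves the first and the last assertion.

It remains to show that $V(0)\ge\varepsilon_1$. For any certificate $V$, it follows from (11)–(13) and continuity that $\Phi=V-D$ satisfies

$$\frac{(\Phi')^2}{4k}+F\le r\Phi\ \text{ almost everywhere},\qquad G\le r\Phi\ \text{ everywhere}. \tag{21}$$

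Fix $y\in Y$. We may assume $G(y)>rV(0)$, since otherwise $G(y)/r-A(y)\le V(0)$ trivially. Let $y_1\le y$ be the first point at which $r\Phi(y_1)=G(y)$. Almost everywhere on $[0,y_1]$ we have $\Phi'(s)\le2\sqrt k\sqrt{G(y)-F(s)}$. Integration gives $G(y)/r-V(0)\le A(y)$. Q.E.D.

For quadratic data Theorem 3 gives explicit answers.

**Corollary** *Let $b=\beta y^2$, $\eta=\eta_0y$ and $\mu=\delta y$, with $\beta,\delta\in\mathbf R$ and $\eta_0\ge0$. Put $\beta_1=\beta+\eta_0^2/(4\alpha)$ and $\delta_1=\delta-L\eta_0/(2\alpha)$.*

(a) *$\Lambda=0$ if and only if $\beta_1L^2\le\alpha\,(\delta_1+r/2)_+^2$.*

(b) *Suppose that this inequality fails, that $\delta_1\ge0$, and that $Y=[0,R]$. With $\xi=\sqrt{\beta_1/k-(\delta_1+r/2)^2}$ and $\Omega=\xi^2+r^2/4$,*

$$\Lambda=\frac{k\Omega R^2}{r}\exp\Big(-\frac r\xi\Big(\pi-\arctan\frac{2\xi}{r}\Big)\Big). \tag{22}$$

In case (b) the possible loss is thus exponentially small just beyond the threshold. The profile used in the proof is familiar from the work of Brunet and Derrida [17] on fronts with a cutoff.

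**Proof.** (a) Here $h(y,p)=p^2/(4k)-\delta_1yp+\beta_1y^2$. Let $a=\beta_1-k(\delta_1+r/2)_+^2$. The function $V=k(\delta_1+r/2)_+\,y^2$ satisfies $h(y,V')-rV=ay^2$, so it is a certificate if $a\le0$.

Suppose that $a>0$ and that some certificate has $V(0)=0$. By (13), $(V')^2\le C(V+y^2)$. So $\sqrt{V+y^2}$ has a bounded derivative, and $V/y^2$ is bounded near $0$. On the other hand, $h(y,p)\ge\frac r2yp+ay^2$ for all $p\ge0$. Hence (13) gives $(V/y^2)'\le-2a/(ry)$, and $V/y^2\to\infty$ as $y\to0$. This is a contradiction.

(b) Here $F=G=k\Omega y^2$. Let $T=(\pi-\arctan(2\xi/r))/\xi$ and

$$y(t)=\frac{R\sqrt\Omega}{\xi}\,e^{r(t-T)/2}\sin\xi t,\qquad 0\le t\le T .$$

Then $\ddot y-r\dot y+\Omega y=0$, $\dot y>0$ on $[0,T)$, $y(T)=R$ and $\dot y(T)=0$. Define $\Phi_0$ on $[0,R]$ by $r\Phi_0(y(t))=k(\dot y^2+\Omega y^2)$. Differentiation gives $\Phi_0'(y(t))=2k\dot y(t)\ge0$. Hence $\Phi_0$ satisfies the first relation in (21) with equality, and $D+\Phi_0$ is a certificate. Its value at $0$ is the right side of (22).

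Let $D+\Phi$ be any certificate and put $\chi(t)=(\Phi-\Phi_0)(y(t))$. By (21), for almost every $t$,

$$r\chi\ge\frac{(\Phi')^2-(\Phi_0')^2}{4k}\ge\frac{\Phi_0'}{2k}(\Phi'-\Phi_0')=\dot\chi .$$

Also $r\Phi(R)\ge G(R)=r\Phi_0(R)$. Therefore $\chi(0)\ge e^{-rT}\chi(T)\ge0$, and (22) follows from Theorem 3. Q.E.D.

Formula (22) shows that **neither constant in (20) can be improved**. In case (b),

$$\varepsilon_\theta=\frac{k\Omega R^2}{r}\Big(1-\frac{\pi r}{2\theta\sqrt\Omega}\Big)_+ .$$

If $\theta<\pi$, then $\varepsilon_\theta=0<\Lambda$ for small $\xi$, so $\pi$ cannot be lowered in (8), (9) or (20). As $\xi\to\infty$, the exponential in (22) equals $1-\pi r/(2\xi)+O(\xi^{-2})$. So if $\theta>1$, then $\varepsilon_\theta>\Lambda$ for large $\xi$.

## 5 An application to a Stackelberg differential game

In the game of [5] the leader, called Producer, invests in capital $K$. The follower, called Developer, responds by changing the productivity $P$ according to $\dot P=\gamma\dot K/(2d)$. Here $d>0$ is the cost coefficient of R&D, and $\gamma$ is the weight that Developer gives to the industry.

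We let this weight depend on the size of the industry: $\gamma=\gamma(K)$ is continuous, bounded and non-negative. As in [5], the response is applied for either sign of $\dot K$. Our statements concern the resulting problem of Producer,

$$\max_{u\ge0}\int_0^\infty e^{-rt}\big[P(K)K-cu^2\big]\,\mathrm{d}t,\qquad\dot K=u-\delta K,\qquad K(0)=K^0, \tag{23}$$

where

$$P(K)=P^0+\frac1{2d}\int_{K^0}^K\gamma(s)\,\mathrm{d}s,\qquad c,\delta,P^0>0,\qquad K^0\ge0 .$$

A control is admissible if $\int_0^\infty e^{-rt}u^2\,\mathrm{d}t<\infty$. If $\lambda=2cu^*$, then (5) and (7) hold with $\alpha=c$, $L=1$ and $\mu=\delta y$. We take $Y=[0,\infty)$ and $\eta=0$.

*Constant weight.* Put $\beta=\gamma/(2d)$ and assume, as in [5], that $q=P^0-\beta K^0>0$. Then (6) holds with $b=\beta y^2$. In [5] the problem is solved under the two restrictions $\gamma\le4cd\delta r$ and $\gamma<2cd\delta(r+\delta)$. We assume only

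$$\gamma<2cd\,(\delta+r/2)^2, \tag{24}$$

which is weaker than the second restriction alone. Let $\vartheta=\sqrt{(\delta+r/2)^2-\beta/c}>0$ and

$$u^*=(\delta+r/2-\vartheta)K^*+\frac{q}{c(r+2\vartheta)},\qquad\lambda=2cu^* .$$

Then $u^*>0$, and substitution shows that $\dot\lambda=(r+\delta)\lambda-2\beta K^*-q$, which is (4). The capital satisfies

$$\dot K^*=(r/2-\vartheta)K^*+\frac{q}{c(r+2\vartheta)},$$

so it grows at a rate below $r/2$. Hence $u^*$ is admissible and $e^{-rt}\lambda^2\to0$. The Remark after Lemma 1, with the certificate $c(\delta+r/2)y^2$, shows that $u^*$ is optimal. If $\gamma\ge2cd\delta(r+\delta)$, then $\vartheta\le r/2$ and the optimal capital stock tends to infinity. Such growth was suggested as a possibility in [5].

The bound in (24) cannot be raised. For $u=e^{\sigma t}$ with $0<\sigma<r/2$ we have $K\ge(e^{\sigma t}-1)/(\sigma+\delta)$, whence

$$J(u)\ge\frac{\beta(\sigma+\delta)^{-2}-c}{r-2\sigma}-\frac{2\beta}{(\sigma+\delta)^2(r-\sigma)} .$$

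If $\gamma>2cd(\delta+r/2)^2$, the right side tends to $+\infty$ as $\sigma\to r/2$, so (23) has no solution.

*Support for large industries only.* Now let $\gamma=0$ on $[0,\hat K]$, and suppose that

$$K^0\le\bar K:=\frac{P^0}{2c\delta(r+\delta)}<\hat K .$$

The policy that ignores Developer is $u^*=\delta\bar K$, with $\lambda=2cu^*=P^0/(r+\delta)$. It keeps $K^*\le\bar K$ and satisfies (4). The question is whether a large investment that attracts Developer would do better.

The extra revenue $\Gamma(K)=(P(K)-P^0)K$ is non-decreasing and vanishes on $[0,\hat K]$. Hence (6) holds with $b(y)=\Gamma(\bar K+y)$, and

$$F(y)=G(y)=\Gamma(\bar K+y)-c\delta(r+\delta)y^2 .$$

By the Cauchy-Schwarz inequality every admissible trajectory is $O(e^{rt/2})$, so (ii) holds. By Theorems 1 and 2, ignoring Developer costs at most $\varepsilon_\pi$, and it is optimal under (9).

A certificate can also be written down directly. With $\hat y=\hat K-\bar K$, let

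$$V(y)=c(\delta+r/2)\big(y^2+\min\{y,\hat y\}^2\big).$$

For $y<\hat y$, (13) holds with equality. For $y>\hat y$ it reads

$$\Gamma(\bar K+y)\le c(\delta+r/2)^2y^2+cr(\delta+r/2)\,\hat y^{\,2}. \tag{25}$$

Thus $u^*$ is optimal if (25) holds for all $y>\hat y$.

With the same $b$, the theorem of [5] requires $\Gamma(\bar K+y)\le2cr\delta y^2$, and the best quadratic condition (10) allows only the first term on the right of (25). The second term reflects that Producer has to finance the passage from $\bar K$ to $\hat K$ before any support arrives. A remote threshold for support can therefore keep the industry small even when the support itself is generous.
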